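\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\mais}{\textsf{MAIS}}
\newcommand{\minrank}{\textsf{minrank}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Scalar Linear Index Codes that Save $k$ Transmissions are Governed by Finitely Many Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scalar linear codes for unicast index-coding instances with arbitrary directed side information, and ask when such a code can save $k$ transmissions. We show that, for each $k$, one finite list of graphs answers this question for all instances and all fields. Over algebraically closed fields, we also show that a failure to save $k$ transmissions is always caused by a bounded number of receivers. When the field may be chosen freely, these two results give an algorithm that finds a code saving $k$ transmissions, if one exists, in time $C_k n^c$, where $n$ is the number of receivers and $c$ is an absolute constant. The constant $C_k$ is not explicit. This work extends the structural approach of Ong (2014) from two saved transmissions to any number. It does not cover vector or nonlinear codes.
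\end{abstract}

\section{Introduction}

In index coding, a sender exploits what its receivers already know in order to broadcast fewer symbols than there are messages. Ong~\cite{ong5} solved all instances with up to five receivers by finding a short list of special subgraphs and a linear code for each. His starting point was a structure theorem, valid for any number of receivers, for instances that save at most two transmissions. We show that scalar linear codes admit a finite description of this kind for every number of saved transmissions.

\subsection{Linear Index Coding and Side-Information Graph}

There are $n$ receivers and $n$ messages $x_1,\dotsc,x_n$ in a field $\F$. Receiver $i$ wants $x_i$. The \emph{side-information graph} $G$ has an arc $i\to j$ when receiver $i$ knows $x_j$. We allow loops, since they arise when a graph is shrunk. A \emph{scalar linear index code} is a list of linear combinations of the messages from which every receiver can decode. For a loopless graph, the shortest code has length $\minrank_\F(G)$~\cite{baryossef}. The optimal \emph{saving}, that is, $n$ minus the shortest length, is
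\begin{equation}
s_\F(G)=\max_A\,\dim\ker(I-A),
\end{equation}
where $A$ ranges over the matrices over $\F$ with $A_{ij}=0$ unless $i\to j$. The sender broadcasts the linear combinations given by a basis of the rows of $I-A$.

A \emph{feedback set} is a vertex set that meets every directed cycle. Its minimum size is $\tau(G)=n-\mais(G)$, where $\mais(G)$ is the order of a maximum acyclic induced subgraph. It is known that $s_\F(G)\le\tau(G)$~\cite{baryossef}.

\subsection{Two Ways to Shrink an Instance}

A \emph{reduction} of $G$ is a graph obtained by repeating the following operations:
\begin{enumerate}
\item delete an arc;
\item delete a vertex with no outgoing arc;
\item if the only arc leaving $i$ is $i\to j$, with $j\ne i$, delete $i$ and redirect its incoming arcs to $j$.
\end{enumerate}
The first operation cannot increase the saving. The second preserves it, since $x_i=0$ on the kernel. The third preserves it too: in one direction substitute $x_i=A_{ij}x_j$, and in the other take $A_{ij}=1$. So a reduction gives a lower bound on $s_\F(G)$.

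For a feedback set $Z$, the \emph{relaxation} $G_Z$ has vertex set $Z$. It has an arc $i\to j$ when $G$ has a path from $i$ to $j$ (a cycle, if $i=j$) with no interior vertex in $Z$. Eliminating the variables outside $Z$ shows that $s_\F(G)\le s_\F(G_Z)$. So a relaxation gives an upper bound.

\subsection{Existing Results}

Computing the minrank is NP-hard~\cite{peeters}. Ong~\cite{ongmais,ongjournal} proved that $s_\F(G)=\tau(G)$ when $\tau(G)\le2$, by showing that a graph with $\tau(G)=2$ contains either two disjoint cycles or one other fixed configuration. Wang and Shroff~\cite{wangshroff} gave a similar description of networks with two unicast sessions. With three sessions, solvability already depends on the field~\cite{dfz}.

Dau, Skachek, and Chee~\cite{dau} characterized the undirected graphs with saving one or two. For undirected graphs and a fixed finite field, Haviv~\cite{haviv} reduced the question ``is the saving at least $k$?'' to an instance with $O(k)$ vertices. Perles and Weinstein~\cite{perles} compute the minrank over a fixed finite field for graphs of small treewidth. Directed graphs with a small saving can have arbitrarily large treewidth.

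In network coding, Langberg, Sprintson, and Bruck~\cite{lsb} bounded the number of coding nodes needed for acyclic multicast. The closest work to ours is that of Iwama et al.~\cite{iwama}. They construct linear codes in polynomial time when the number of unicast sessions and the finite field are both fixed. Their bounds depend on the field size. For one fixed finite field, we therefore claim no novelty for polynomial running time as such.

\subsection{Our Contributions}

Our first result says that a small reduction is always optimal, with a bound that does not involve the field.

\begin{theorem}\label{thm:list}
For every field $\F$, a graph $G$ with $\tau=\tau(G)\ge1$ has a reduction $H$ with $s_\F(H)=s_\F(G)$ and at most $(16\tau^6)^{\tau^6}+2\tau$ vertices.

Moreover, for every $k$ there is a finite list of graphs such that, for every $G$ and $\F$, we have $s_\F(G)\ge k$ if and only if some reduction $H$ of $G$ is on the list and has $s_\F(H)\ge k$. For fixed $k$ and $\F$, this can be decided in polynomial time.
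\end{theorem}

The second result gives a matching converse from a small relaxation.

\begin{theorem}\label{thm:relax}
For every $\tau$ there is an $N$ such that, if $\F$ is algebraically closed and $\tau(G)\le\tau$, then $s_\F(G)=s_\F(G_Z)$ for some feedback set $Z$ with $|Z|\le N$.
\end{theorem}

The exponent of the running time in Theorem~\ref{thm:list} grows with $k$. The two theorems together remove this dependence when the field is not prescribed.

\begin{theorem}\label{thm:fpt}
There is an absolute constant $c$ with the following property. For every $k$ there are a constant $C_k$ and a deterministic algorithm that decides, in time $C_kn^c$, whether $s_\F(G)\ge k$ for some field $\F$. If so, it outputs a code saving $k$ transmissions over a field with at most $C_k$ elements.
\end{theorem}

In contrast, finding $k$ disjoint directed cycles, which is the simplest way to save $k$ transmissions, is W[1]-hard~\cite{slivkins}.

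\begin{corollary}\label{cor}
Consider acyclic networks with unit-capacity edges, $p$ messages, and $q$ demands, where a demand is one message requested at one node. If such a network has a scalar linear solution over $\F$, then it has one over $\F$ in which fewer than $(16p^3q^3)^{p^3q^3}$ edges combine symbols. For fixed $p$ and $q$, scalar linear solvability over some field can be decided in time $O(n^c)$, where $n$ is the size of the network.
\end{corollary}

The constants $N$ and $C_k$ come from a compactness argument and are not explicit. We do not know whether Theorems~\ref{thm:relax} and~\ref{thm:fpt} hold for a prescribed small field such as $\F_2$.

\section{Proofs of Theorems~\ref{thm:list}--\ref{thm:fpt}}

We derive the theorems from three propositions about acyclic networks.

A \emph{network} $D$ is a finite acyclic directed graph with $p$ \emph{sources}, which have no incoming arcs, and $q$ \emph{sinks}, which have no outgoing arcs. Its other vertices are \emph{internal}. We number the vertices in a topological order, with sources first and sinks last. \emph{Time} $s$ is the gap after vertex $s$.

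A \emph{code} puts a coefficient from $\F$ on each arc. The gain of a path is the product of its coefficients. The \emph{value} $u(x)$ of a vertex is the row vector in $\F^p$ whose $i$th entry sums the gains of the paths from source $i$ to $x$. The \emph{effect} $e(x)$ is the column vector in $\F^q$ defined likewise by the paths from $x$ to the sinks. The values of the sinks form the $q\times p$ \emph{transfer matrix} $T$, and we say that $D$ \emph{realizes} $T$.

For a set $Z$ of internal vertices, the network $D_Z$ keeps the sources, the sinks, and $Z$. It has an arc $x\to y$ when $D$ has a path from $x$ to $y$ with no interior vertex in $Z$. It realizes every matrix that $D$ does. To \emph{bypass} a vertex $v$ is to take for $Z$ all internal vertices but $v$.

\begin{proposition}\label{prop:min}
Let $d=pq$. Suppose that $D$ realizes $T$, and no longer does so if any arc is deleted. Then at most $d$ arcs cross each time, and fewer than $(16d^3)^{d^3}$ internal vertices have two or more incoming arcs.
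\end{proposition}

Take such a network, discard its isolated internal vertices, and suppress the internal vertices with one incoming and one outgoing arc. The result may have parallel arcs. All its in-degrees are at most $d$, and the total out-degree equals the total in-degree, so it has at most $f$ arcs for some $f=f(p,q)$. We call a network with at most $f$ arcs, each on a source--sink path, a \emph{pattern}. A \emph{copy} of a pattern in $D$ represents its arcs by internally disjoint paths, called \emph{lanes}. Thus there are finitely many patterns, and every matrix that $D$ realizes is realized by a copy of one of them.

\begin{proposition}\label{prop:bypass}
For all $p$ and $q$ there is an $h\ge1$ with the following property. If $\F$ is algebraically closed and $D$ has more than $h$ internal vertices, then some internal vertex can be bypassed without changing the set of realized matrices.
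\end{proposition}

A \emph{goal} is a finite set of polynomial equations, with integer coefficients, in the entries of $T$. A network \emph{meets} the goal over $\F$ if it realizes a solution over $\F$.

\begin{proposition}\label{prop:alg}
For each $p$, $q$, and goal, there is a deterministic algorithm that decides whether an $n$-vertex network meets the goal over some field. If so, it outputs a code over a finite field of bounded size. It runs in time $O(n^c)$, where $c$ is absolute.
\end{proposition}

Corollary~\ref{cor} follows from Propositions~\ref{prop:min} and~\ref{prop:alg}. Use one source per message, one sink per demand, and one internal vertex per edge. The goal prescribes a $0$--$1$ transfer matrix.

For the theorems, we cut $G$ open in the standard way~\cite{riis}. Take a feedback set $S$ of size $\tau=\tau(G)$ and reverse all arcs. Split each vertex of $S$ into a source, which keeps its outgoing arcs, and a sink, which keeps its incoming arcs. This gives a network $D$ with $p=q=\tau$, and a matrix $A$ is a code on $D$. A vector in $\ker(I-A)$ is determined by its part $x_S$ on $S$, and the only constraint on this part is $x_S=Tx_S$. So
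\begin{equation}\label{eq:transfer}
s_\F(G)=\max\{\dim\ker(I-T): D\text{ realizes }T\}.
\end{equation}

We use three published results.
\begin{itemize}
\item For each $k$ there is a $\rho(k)$ such that every graph with $\tau(G)>\rho(k)$ has $k$ disjoint cycles~\cite{reed}.
\item In an acyclic graph, internally disjoint paths between a fixed number of given pairs can be found in polynomial time~\cite{fhw}.
\item A feedback set of size at most $\tau$ can be found, if one exists, in time $C'_\tau n^{O(1)}$~\cite{chen}.
\end{itemize}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:list}]
Choose an optimal $T$ in~\eqref{eq:transfer}, and delete arcs for as long as $T$ stays realized. By Proposition~\ref{prop:min}, the resulting subgraph of $G$ has fewer than $(16\tau^6)^{\tau^6}+\tau$ vertices of out-degree two or more. Apply operations 2 and 3, which raise no out-degree, until neither applies. Each remaining vertex of out-degree below two has a loop. There are at most $\tau$ such vertices, as each saves one transmission. This proves the first statement.

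If $\tau(G)>\rho(k)$, then $G$ reduces to $k$ loops, which save $k$ transmissions. Otherwise the first statement applies. So we may list all graphs up to a size that depends only on $k$. To decide whether $s_\F(G)\ge k$ when $\tau(G)\le\rho(k)$, search $D$ for a copy of each pattern that realizes a suitable $T$ over $\F$. This is done by trying all positions for the pattern vertices and applying~\cite{fhw}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:relax}]
Apply Proposition~\ref{prop:bypass} repeatedly. We obtain a set $Z$ of at most $h$ internal vertices such that $D_Z$ and $D$ realize the same matrices. The network of $G_{S\cup Z}$ is $D_Z$, so~\eqref{eq:transfer} gives the result.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fpt}]
If $\tau(G)>\rho(k)$, delete vertices one at a time until $\tau=\rho(k)+1$. The saving is still at least $k$, and the deleted messages can be sent uncoded. So we may assume that $\tau$ is bounded. If $\tau<k$, the answer is no. Otherwise, apply Proposition~\ref{prop:alg} to the goal that all minors of $I-T$ of order $\tau-k+1$ vanish.
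\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:min}: Few Vertices Need to Code}

\subsection{Two Useful Lemmas}

\begin{lemma}\label{lem:width}
In Proposition~\ref{prop:min}, at most $d$ arcs cross each time.
\end{lemma}

\begin{IEEEproof}
No path contains two arcs that cross the same time. For each such arc $a$, let $T_a$ be the contribution to $T$ of the paths through $a$. If there are more than $pq$ of these matrices, then $\sum_a c_aT_a=0$ for some scalars $c_a$, one of which is $1$. Multiplying the coefficient of each $a$ by $1-c_a$ preserves $T$ and makes one arc unnecessary.
\end{IEEEproof}

\begin{lemma}\label{lem:steps}
Let $R$ be a set of ordered pairs of distinct elements of $\{1,\dotsc,\lambda\}$, with reflexive transitive closure $R^*$. Let $M$ be a $\lambda\times\lambda$ matrix with $M_{ba}=0$ whenever $(a,b)\notin R^*$. Then $z\mapsto Mz$ is a composition of at most $13\lambda^3$ steps, each of which is a diagonal map or an addition $z_b\leftarrow z_b+cz_a$ with $(a,b)\in R$.
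\end{lemma}

\begin{IEEEproof}
First allow additions for all pairs of distinct elements in $R^*$. Group the indices into classes of mutual reachability, and update each class before the other classes that reach it. For a class of size $m$, Gaussian elimination writes its diagonal block as one diagonal map and at most $2m^2$ additions. At most $m\lambda$ further additions bring in the other classes. In total we use at most $\lambda$ diagonal maps and $3\lambda^2$ additions.

Now let $a_0,\dotsc,a_r$ be a simple path in $R$. Add $z_{a_0}$ to $z_{a_1}$, then $z_{a_1}$ to $z_{a_2}$, and so on up to $z_{a_{r-1}}$. Add $cz_{a_{r-1}}$ to $z_{a_r}$, and undo the earlier additions. This adds $c(z_{a_0}+\dotsb+z_{a_{r-1}})$ to $z_{a_r}$. If $r\ge2$, repeat with $-c$, starting from $a_1$. So $cz_{a_0}$ is added to $z_{a_r}$ in at most $4\lambda$ steps.
\end{IEEEproof}

\subsection{Basic Ideas}

Call an internal vertex with two or more incoming arcs a \emph{merge}, and let $m=16d^3$. Suppose that there are at least $m^{d^3}$ merges. We will find a long stretch of the network that looks the same throughout. Lemma~\ref{lem:steps} then lets us rebuild its code without one of its arcs, contradicting minimality.

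\subsection{Step 1: A Uniform Window}

For each time $s$ between the sources and the sinks, subdivide every arc crossing $s$. Let $X_s$ be the set of new vertices, so $|X_s|\le d$. Every source--sink path meets $X_s$ exactly once. The \emph{window} $[s,s']$ is the part of the network from $X_s$ to $X_{s'}$. It affects $T$ only through its own transfer matrix from $X_s$ to $X_{s'}$.

In a window, choose a largest family of disjoint paths from $X_s$ to $X_{s'}$. Call them \emph{lines}, and let their number be $\lambda$, where $1\le\lambda\le d$. A \emph{jump} of type $(a,b)$, with $a\ne b$, is a path in the window from line $a$ to line $b$ with no interior vertex on a line. Let $R$ be the set of types that occur.

Start with a window containing exactly $m^{d^3}$ merges, and split it into $m$ consecutive \emph{pieces} with equally many merges. If some piece has more than $\lambda$ disjoint paths, move to that piece and choose new lines. Otherwise, if some piece lacks a type in $R$, move to it and keep the lines. Repeat.

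The first kind of move occurs at most $d-1$ times. The second occurs at most $d(d-1)$ times in a row. So there are fewer than $d^3$ moves. We end at a window in which each of the $m$ pieces contains a merge, has at most $\lambda$ disjoint paths, and contains a jump of every type in $R$.

\subsection{Step 2: Rebuilding the Window}

By Menger's theorem, the first piece has a set $C$ of $\lambda$ vertices that meets every path across it. This set has one vertex $c_a$ on each line $a$. Define $C'$ and $c'_a$ likewise in the last piece.

Let $U$ be the set of vertices reachable from $X_s$ by a path that avoids $C$. Let $U'$ be the set of vertices that reach $X_{s'}$ by a path that avoids $C'$. Then $U$ lies in the first piece and misses its final layer, and symmetrically for $U'$. The part of line $a$ from $c_a$ to $c'_a$ avoids $U\cup U'$, since otherwise we could cross the first or last piece while avoiding $C$ or $C'$.

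Split each path across the window at its first vertex in $C$ and its last vertex in $C'$. This writes the transfer matrix of the window as $LMK$. Here $K$ depends only on the arcs with tail in $U$, and $L$ only on those with head in $U'$. The entry $M_{ba}$ sums the gains of the paths from $c_a$ to $c'_b$. Any such path moves between lines by jumps, so $M_{ba}=0$ unless $(a,b)\in R^*$.

We now change the code in the window. Keep the coefficients of the arcs with tail in $U$ or head in $U'$. Put $1$ on the lines between $C$ and $C'$, and $0$ on all other arcs. Then use pieces $3,\dotsc,m-1$ to perform the steps that Lemma~\ref{lem:steps} gives for $M$, one step per piece. A diagonal step rescales one arc of each line, and an addition switches on one jump. There is room, since $m-3\ge13d^3$.

The matrices $K$ and $L$ are unchanged. In the new code, a path of nonzero gain from $C$ to $C'$ cannot enter $U$ and cannot leave $U'$, so it uses only the lines and the chosen jumps. Hence $M$ is unchanged as well. But the merge in piece 2 has an incoming arc that is not on a line, and that arc now has coefficient $0$. This is a contradiction. \hfill$\blacksquare$

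\section{Proof of Proposition~\ref{prop:bypass}: Few Vertices are Bottlenecks}

\subsection{Basic Ideas}

Suppose that bypassing any one vertex lets a huge network realize a new matrix. We look at such vertices near the sources, where the network has a simple limiting structure. There we can send any required signal along many alternative arcs. Further downstream, we show that a generic code lets these arcs stand in for one another. This removes the need for one of the bypasses. The use of bypassing follows Kratsch and Wahlstr\"om~\cite{kw}, and the fan argument below is a form of the anti-isolation lemma (see~\cite{pw}).

\subsection{A Useful Lemma}

\begin{lemma}\label{lem:effects}
For all $q$, $f$, and $r$, the following holds whenever $I$ is a large enough finite set and $\F$ is algebraically closed. Take an acyclic graph with $q$ sinks, and vertices $y_{j,\varepsilon}$ for $j\in I$ and at most $f$ labels $\varepsilon$. For each $i\in I$, take a code $\beta_i$ and a set $Y_i$ of at most $f$ vertices.

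Then there are an $i\in I$ and a code that gives $Y_i$ the same effects as $\beta_i$ does, such that
\begin{equation}\label{eq:span}
e(y_{i,\varepsilon})\in\operatorname{span}\{e(y_{j,\varepsilon}): j\in I\setminus J_0\}
\end{equation}
for every $\varepsilon$ and every $J_0\subseteq I$ with $|J_0|\le r$.
\end{lemma}

\begin{IEEEproof}
Let $m$ be the number of arcs, and let $b=qf+q$. For a code and a row vector $\mu\in\F^q$, call a vertex $x$ \emph{blocked} if $\mu e(x)=0$ but $\mu e(x')\ne0$ for some arc $x\to x'$.

Fix a set of $b+1$ vertices. Choose $\mu$, and then choose the outgoing coefficients of each vertex in reverse topological order. For a vertex to be blocked, its outgoing coefficients must satisfy a nontrivial linear equation. So the pairs of a vector $\mu$ and a code that block the whole set form a constructible set of dimension at most $q+m-b-1=m-qf-1$.

The codes that agree with $\beta_i$ on the effects of $Y_i$ form a nonempty set defined by at most $qf$ equations. It has dimension at least $m-qf$. So it contains a code in which every $\mu$ blocks at most $b$ vertices. Fix such a code for each $i$.

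Suppose that~\eqref{eq:span} fails for every $i$. Then, in the code for $i$, there are $\varepsilon$, $J_0$, and $\mu$ such that $\mu e(y_{i,\varepsilon})\ne0$, while $\mu e(y_{j,\varepsilon})=0$ for all $j\notin J_0$. There is a path $\pi_i$ from $y_{i,\varepsilon}$ to a sink along which $\mu e$ never vanishes. Restrict to many indices with the same $\varepsilon$ and the same sink, and order them.

For two of these paths, consider the earliest vertex that they share. In a triple $i<j<l$, at most one pair meets strictly earlier than both other pairs. Color the triple red if that pair is $\{j,l\}$, and blue otherwise. By Ramsey's theorem, some $r+b+2$ indices have all their triples of one color. Let $i$ be the first of these indices if the color is blue, and the last if it is red. Then no two of the other paths meet before both have met $\pi_i$. So their initial parts, strictly before they meet $\pi_i$, are pairwise disjoint.

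At least $b+1$ of these paths have indices outside the set $J_0$ for $i$. In the code for $i$, each of them starts where $\mu e=0$ and reaches $\pi_i$, where $\mu e\ne0$. So each initial part contains a blocked vertex, a contradiction.
\end{IEEEproof}

\subsection{Step 1: A Limit Network}

Suppose that the proposition fails for some $p$ and $q$. Then there are networks $D_1,D_2,\dotsc$, over algebraically closed fields and with ever more internal vertices, in which every bypass realizes a new matrix.

Fix one of them and an internal vertex $v$. After $v$ is bypassed, a new matrix is realized by a copy of a pattern. We view this copy in the original network and call it $B_v$. Its lanes are internally disjoint, except that $v$ may be interior to several of them. We put the coefficient of each lane on its last arc and $1$ on its other arcs. Within one network, we use the same coefficients, and hence the same new matrix, whenever the pattern is the same.

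For each $j$, there are finitely many possibilities for the following data: the arcs among the first $j$ vertices, the pattern of each $B_v$ with $v\le j$, and the roles of the first $j$ vertices in these copies. Pass to a subsequence along which the data stabilize for every $j$. We obtain an acyclic graph on the positive integers, together with a trace of each $B_v$. Any finite part of this picture is accurate in all late enough networks.

A \emph{down-set} is a vertex set that contains all predecessors of its members. A \emph{ray} is an infinite directed path. We claim that there is an infinite down-set $\Omega$, containing the sources, such that
\begin{itemize}
\item[(M)] for any two rays in $\Omega$, every vertex of one has a path to the other.
\end{itemize}

To see this, let the depth of a vertex be the length of a longest path ending there. If infinitely many vertices have the same depth, take all vertices of at most that depth. This set has no rays.

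Otherwise, every infinite down-set meets each of the finite depth levels. So the intersection of a chain of infinite down-sets is infinite, and Zorn's lemma gives a minimal one. In it, the vertices not reachable from a given vertex form a proper down-set, which must be finite. This gives (M), and adding the sources does not affect it.

The next lemma shows that rays can hold signals and exchange them freely. The \emph{content} of a ray at time $s$ is the value of its last vertex up to that time. A vertex \emph{feeds} a set of rays if, for every time, it has a path to these rays whose other vertices are all later than that time.

\begin{lemma}\label{lem:rays}
Let $\mathcal R$ and $\mathcal R'$ be finite sets of rays in $\Omega$, where the rays within each set are disjoint after time $s$. There is a time $s'$ for which the following hold.
\begin{enumerate}
\item Let finitely many feeders of $\mathcal R$, all before time $s$, be given in advance. Using only them and $\Omega\cap(s,s']$, we can replace the contents of $\mathcal R$ by any linear combinations of these contents and the values of the feeders.
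\item There are $\min(|\mathcal R|,|\mathcal R'|)$ disjoint paths in $\Omega\cap(s,s']$ from the first vertices of $\mathcal R$ to the last vertices of $\mathcal R'$ in this interval.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Define jumps between the rays of $\mathcal R$ as we did for lines, and let $R$ be the set of types that occur arbitrarily late. By (M), $R^*$ contains all pairs. So Lemma~\ref{lem:steps} applies any linear map to the contents, using a bounded number of successive time intervals. To add the value of a feeder to one content, take a late path from the feeder to the first ray that it meets. Permute the contents, add along this path, and permute back.

For the second statement, let $m=\min(|\mathcal R|,|\mathcal R'|)$. By (M), we can choose $s'$ so that each ray of $\mathcal R$ is joined to each ray of $\mathcal R'$ by $m$ disjoint paths within $(s,s']$. A set of fewer than $m$ vertices misses a ray of each family in this interval, and one of the paths joining them. Menger's theorem completes the proof.
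\end{IEEEproof}

\subsection{Step 2: Blocks}

Choose $v_1<v_2<\dotsb$ in $\Omega$ such that the copies $B_i=B_{v_i}$ have the same pattern, and each vertex of $\Omega$ eventually has the same role in all of them. These eventual roles define a partial copy $B_\infty$ in $\Omega$, in which no two lanes share an interior vertex.

A lane of $B_\infty$ whose tail is present but whose head is not is an \emph{input}. An input is either a ray, or it stops at a last vertex, which we call its \emph{hub}. Let $\mathcal R$ be the set of inputs that are rays.

After passing to a subsequence, we can choose times $t_1<t_2<\dotsb$ with the following properties, where everything refers to $\Omega$.
\begin{itemize}
\item All pattern vertices and hubs of $B_\infty$ come before $t_1$.
\item $B_i$ agrees with $B_\infty$ up to $t_i$, and also on the first vertex after $t_i$ of each ray in $\mathcal R$.
\item We have $t_i<v_i\le t_{i+1}$, and after $t_{i+1}$ the copy $B_i$ consists only of interior vertices of rays.
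\end{itemize}
\emph{Block} $i$ is $\Omega\cap(t_i,t_{i+1}]$.

A lane of $B_i$ whose tail is in $\Omega$ but whose head is not is an \emph{output}. An output is either a ray in $\Omega$ or an \emph{exit}. An exit $\varepsilon$ leaves $\Omega$ by an arc $x_{i,\varepsilon}\to y_{i,\varepsilon}$, where $x_{i,\varepsilon}$ is a hub or lies in block $i$. Let $\mathcal R_i$ be the set of outputs that are rays. Discarding some indices, but keeping the blocks of the others, we may assume that the same lanes are exits, and the same lanes are rays, for all $i$.

Write $u_\alpha$ for the value of the tail of a lane $\alpha$ in the pattern. For each output $\varepsilon$,
\begin{equation}\label{eq:inputs}
u_\varepsilon=\sum\nolimits_\alpha\gamma_{\varepsilon\alpha}u_\alpha
\end{equation}
for some scalars $\gamma_{\varepsilon\alpha}$, where $\alpha$ ranges over the inputs that equal or precede $\varepsilon$ in the pattern.

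Take such a pair $(\alpha,\varepsilon)$, with $\varepsilon$ an exit. In every block $j$, the copy $B_j$ gives a \emph{connector}: a path to $x_{j,\varepsilon}$ that starts on the ray $\alpha$ or at the hub of $\alpha$. It lies in block $j$, apart from the hub. Discarding more indices, we may assume one of two cases for each pair.
\begin{itemize}
\item No connector meets $\mathcal R$ after $t_1$. Then $\alpha$ has a hub.
\item All connectors meet the same ray $b=b(\alpha,\varepsilon)$ last. If $\alpha$ has a hub, then this hub feeds $\mathcal R$.
\end{itemize}

If instead $\varepsilon$ is a ray and $\alpha$ has a hub, then every $B_j$ has a path from the hub to a ray, with all other vertices after $t_j$. By (M), this hub feeds $\mathcal R_i$ for every $i$.

\subsection{Step 3: A Code with No Bypass}

Let $r=2qf^2$, and choose a finite set $I$ of indices that is large enough for Lemma~\ref{lem:effects}. Choose it so sparse that Lemma~\ref{lem:rays}(1) can be applied to $\mathcal R$ before each of its blocks and after the preceding one. Choose a time $t$ so late that, after the last of these blocks and for each $i\in I$, there is room for three further stages: Lemma~\ref{lem:rays}(1) on $\mathcal R$, Lemma~\ref{lem:rays}(2) from $\mathcal R$ to $\mathcal R_i$, and Lemma~\ref{lem:rays}(1) on $\mathcal R_i$.

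Now fix a network $D$ of our sequence in which this finite picture is accurate. Let $\Omega_t$ be the part of $\Omega$ up to time $t$. It is a down-set of $D$. For $i\in I$, the copy $B_i$ leaves $\Omega_t$ only through its outputs, and it defines a code $\beta_i$ on $D-\Omega_t$. Let $Y_i$ be the set of heads of the arcs by which it leaves. Apply Lemma~\ref{lem:effects} to $D-\Omega_t$, and fix the resulting index $i$ and code.

For an output $\varepsilon$ of $B_i$, let $c_\varepsilon$ and $y_\varepsilon$ be the coefficient and the head of its arc leaving $\Omega_t$. The effects of $Y_i$ are unchanged, so the matrix realized by $B_i$ is
\begin{equation}\label{eq:target}
T=\sum\nolimits_\varepsilon c_\varepsilon\,e(y_\varepsilon)\,u_\varepsilon .
\end{equation}
It remains to produce every term of~\eqref{eq:target} by a code on $\Omega_t$ and its outgoing arcs. All arcs not mentioned below get coefficient $0$.

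Up to time $t_1$, we use the code of $B_\infty$. Each hub and each ray of $\mathcal R$ then holds its value $u_\alpha$. The rays pass their contents on unchanged, except where we apply Lemma~\ref{lem:rays}.

\subsubsection{The exits}
By~\eqref{eq:inputs}, we need a multiple of $e(y_{i,\varepsilon})u_\alpha$ for each of at most $f^2$ pairs $(\alpha,\varepsilon)$. If the connectors meet no ray, or if $b=\alpha$, we treat this as one \emph{task}, with signal $u_\alpha$. Otherwise we write $u_\alpha=(u_b+u_\alpha)-u_b$ and obtain two tasks, with signals $u_b+u_\alpha$ and $u_b$.

By~\eqref{eq:span}, we can greedily give the tasks pairwise disjoint sets $J\subseteq I$, each of size at most $q$, such that
\[
e(y_{i,\varepsilon})=\sum\nolimits_{j\in J}\theta_j\,e(y_{j,\varepsilon})
\]
for some scalars $\theta_j$. So each block serves at most one task.

In block $j\in J$, we bring the signal of the task to $x_{j,\varepsilon}$. If the connector meets no ray, we copy the hub along it. Otherwise we first use Lemma~\ref{lem:rays}(1) to make the content of $b$ equal to the signal, with every other ray holding its original value. This change is reversible. We then copy the content along the part of the connector after its last vertex on $\mathcal R$, which disturbs no ray.

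Finally, we put the required multiple of $\theta_j$ on the arc $x_{j,\varepsilon}\to y_{j,\varepsilon}$. If a hub uses the same arc for several blocks, we add the coefficients. This produces all exit terms of~\eqref{eq:target}.

\subsubsection{The rays}
Each ray $\varepsilon\in\mathcal R_i$ must hold $u_\varepsilon$ at time $t$. By~\eqref{eq:inputs}, these values are a linear image of the original contents of $\mathcal R$, plus values of hubs that feed $\mathcal R_i$. The linear map has rank at most $\min(|\mathcal R|,|\mathcal R_i|)$. So it factors as a map on $\mathcal R$, followed by copying along the paths of Lemma~\ref{lem:rays}(2), followed by a map on $\mathcal R_i$.

We restore the contents of $\mathcal R$, perform these three stages, and add the hub values in the last one. We then put $c_\varepsilon$ on the arc by which each ray of $\mathcal R_i$ leaves $\Omega_t$.

So $D$ realizes $T$. But $T$ was chosen as a matrix that $D$ does not realize. \hfill$\blacksquare$

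\section{Proof of Proposition~\ref{prop:alg}: The Algorithm}

\subsection{Basic Ideas}

By Proposition~\ref{prop:bypass}, it suffices to show that every $D_Z$ with $|Z|\le h$ meets the goal. One code can certify many sets $Z$ at once, if it ignores the capacity of only a few vertices. We find such codes by dynamic programming, and combine them by reweighting in the manner of Clarkson~\cite{clarkson}.

We first restrict the fields. If a pattern meets the goal over some field, then it does so over a finite field: divide the ring generated by its coefficients by a maximal ideal. Store one finite field and one code for each such pattern. Let $\mathcal F$ be the finite set of stored fields. Then $D$ meets the goal over some field if and only if it does so over a member of $\mathcal F$.

\subsection{Ignoring Few Vertices}

\begin{lemma}\label{lem:oracle}
Fix $\F\in\mathcal F$ and $\delta>0$. Give the vertices of $D$ positive integer weights with total $W\le2n$. In polynomial time, with an absolute exponent, we can either
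\begin{itemize}
\item conclude correctly that $D$ does not meet the goal over $\F$, or
\item find a set $Y$ of weight at most $\delta W$ such that $D_Z$ meets the goal over $\F$ whenever $Z\cap Y=\emptyset$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
A \emph{flight} is a pair of distinct vertices $(x,x')$ such that $x$ reaches $x'$, together with a coefficient. We route it along a path whose interior has minimum weight, and call this weight its cost. A \emph{sketch} is a list of flights, viewed as the arcs of a network with the same sources and sinks.

Suppose that a sketch meets the goal, and let $Y$ be the union of the interiors of its routes. The weight of $Y$ is at most the total cost. If $Z$ avoids $Y$, then eliminating the sketch vertices outside $Z$ gives a code on $D_Z$ with the same transfer matrix. So we seek a cheap sketch.

\emph{Sampling.}
In topological order, give each vertex as many consecutive \emph{slots} as its weight. Pad the number of slots to $\Lambda=2^L<2W$. A \emph{cell} is a dyadic interval of slots, and the \emph{root} is the cell of all slots. Put
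\[
\eta=\frac{\delta}{36f2^f},\qquad m=\left\lceil\frac{9f(L+1)}{\eta^3}\right\rceil .
\]
In every cell we choose $m$ uniform and pairwise independent \emph{samples}. We take the $j$th sample from the low-order bits of $a+bj$, computed in a binary field with at least $\max(\Lambda,m)$ elements~\cite{chor}. The same seed $(a,b)$ serves all cells, so we can try every seed.

A cell is \emph{active} at a given time if it contains the next slot, or if it immediately follows a cell of the same length that does. A vertex is \emph{visible} if it is a sink or holds a sample of an active cell. At any time, $O(\log^2n)$ vertices are visible. A visible vertex that lies ahead stays visible until it is reached.

\emph{Searching.}
Call a sketch \emph{admissible} if at most $2^f$ flights cross each time, and the head of each flight is visible just after its tail. We find a cheapest admissible sketch that meets the goal by scanning the non-sink vertices in order. A state lists the head of each flight in progress and the vector in $\F^p$ that it carries. At each vertex, we add the arriving vectors (a source uses its unit vector) and launch multiples of the result. The final state determines $T$. There are $(\log n)^{O(2^f)}=O(n)$ states at each time, so the search takes polynomial time with an absolute exponent.

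It remains to show that, if $D$ meets the goal over $\F$, then some seed has an admissible sketch that meets the goal at cost at most $\delta W$.

\emph{A good seed.}
Take a copy $B$ of a pattern that meets the goal. Partition its internal vertices into at most $2f$ paths, namely the single pattern vertices and the interiors of the lanes. For each such path $P$ and each cell $\Gamma$, list the slots of $P$ in $\Gamma$ in order. Call $\Gamma$ \emph{bad} for $P$ if at least $\eta|\Gamma|$ consecutive slots of this list contain no sample of $\Gamma$.

Split the list into consecutive groups of size $\lceil\eta|\Gamma|/2\rceil$. There are at most $2/\eta$ full groups, and a bad cell has a full group with no sample. By Chebyshev's inequality, a given full group has no sample with probability at most $2/(m\eta)$. So $\Gamma$ is bad with probability at most $4/(m\eta^2)$.

Summed over the paths, the expected total length of the bad cells is at most $8f(L+1)\Lambda/(m\eta^2)<\eta\Lambda$. Fix a seed for which the total is below $\eta\Lambda$. In particular, the root is bad for no path.

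\emph{A cheap sketch.}
On each path $P$, we \emph{track} some vertices. Start at the first vertex that holds a root sample. Repeatedly move to the first later vertex of $P$ that is visible just after the current one, and stop at the last vertex that holds a root sample. If there is no such vertex, track nothing. The untracked ends of $P$ have total weight below $2\eta\Lambda$.

Consider the $g\ge1$ slots strictly between two successive tracked vertices. Choose $l$ with $g\le2^l<2g$. This gap lies in the active cells of length $2^l$, of which there are at most two, and the slots of $P$ in the gap contain none of their samples. If neither cell is bad, then fewer than $4\eta g$ slots of the gap belong to $P$. Otherwise the gap lies within a bad cell and its two neighbors, and all such gaps have total length below $3\eta\Lambda$. So the untracked weight of $P$ is at most $9\eta\Lambda$.

Track the sources and sinks too. For each path of $B$ between tracked vertices with no tracked interior vertex, create a flight with the gain of that path. This sketch has the same transfer matrix as $B$. The head of each flight is a sink, holds a root sample, or is the next tracked vertex on the same lane, so it is visible.

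The copy $B$ has at most $2^f$ source--sink paths. So at most $2^f$ flights cross each time, and each untracked vertex lies on at most $2^f$ of the paths that define flights. The sketch is therefore admissible, and its cost is at most $2^f\cdot2f\cdot9\eta\Lambda\le\delta W$.
\end{IEEEproof}

\subsection{Reweighting}

For each $\F\in\mathcal F$, start with weight $\omega(v)=1$ on every vertex, and run $r=\lfloor4h\log_2n\rfloor+1$ rounds. In each round, apply Lemma~\ref{lem:oracle} with $\delta=1/(4h)$ to the weights $\lceil n\,\omega(v)/\omega(D)\rceil$, where $\omega(D)$ is the total weight. If the lemma rules out $\F$, move to the next field. Otherwise its set $Y$ has $\omega(Y)\le\omega(D)/(2h)$, and we double $\omega$ on $Y$. We answer yes if some field survives all rounds.

If $D$ meets the goal over some field, then a member of $\mathcal F$ survives. Conversely, suppose that $\F$ survives. A vertex that lies in $j$ of the sets $Y$ satisfies
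\[
2^j\le n\left(1+\frac1{2h}\right)^r,
\]
so $j<r/h$. Hence every set $Z$ with $|Z|\le h$ avoids one of the sets $Y$, and $D_Z$ meets the goal over $\F$. By repeated use of Proposition~\ref{prop:bypass}, one of these networks $D_Z$ realizes the same matrices as $D$ over the algebraic closure of $\F$. So $D$ meets the goal over that field.

To construct a code, delete arcs one at a time for as long as the answer remains yes. By Proposition~\ref{prop:min}, what remains is a copy of a pattern, and we output its stored code. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{ong5} L.~Ong, ``Linear codes are optimal for index-coding instances with five or fewer receivers,'' in \emph{Proc. IEEE ISIT}, 2014, arXiv:1401.7369.

\bibitem{baryossef} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{peeters} R.~Peeters, ``Orthogonal representations over finite fields and the chromatic number of graphs,'' \emph{Combinatorica}, vol.~16, 1996.

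\bibitem{ongmais} L.~Ong, ``A new class of index coding instances where linear coding is optimal,'' in \emph{Proc. NetCod}, 2014, arXiv:1309.4166.

\bibitem{ongjournal} L.~Ong, ``Optimal finite-length and asymptotic index codes for five or fewer receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{wangshroff} C.-C. Wang and N.~B. Shroff, ``Pairwise intersession network coding on directed networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{dfz} R.~Dougherty, C.~Freiling, and K.~Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{dau} S.~H. Dau, V.~Skachek, and Y.~M. Chee, ``Optimal index codes with near-extreme rates,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{haviv} I.~Haviv, ``Kernels for storage capacity and dual index coding,'' \emph{J. Combin. Theory Ser. A}, 2025.

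\bibitem{perles} S.~A. Perles and O.~Weinstein, ``Efficient algorithms for minrank and index coding for low-treewidth graphs,'' arXiv:2612.09939, 2026.

\bibitem{lsb} M.~Langberg, A.~Sprintson, and J.~Bruck, ``The encoding complexity of network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{iwama} K.~Iwama, H.~Nishimura, M.~Paterson, R.~Raymond, and S.~Yamashita, ``Polynomial-time construction of linear network coding,'' in \emph{Proc. ICALP}, 2008.

\bibitem{slivkins} A.~Slivkins, ``Parameterized tractability of edge-disjoint paths on directed acyclic graphs,'' \emph{SIAM J. Discrete Math.}, vol.~24, 2010.

\bibitem{riis} S.~Riis, ``Information flows, graphs and their guessing numbers,'' \emph{Electron. J. Combin.}, vol.~14, 2007.

\bibitem{reed} B.~Reed, N.~Robertson, P.~Seymour, and R.~Thomas, ``Packing directed circuits,'' \emph{Combinatorica}, vol.~16, 1996.

\bibitem{fhw} S.~Fortune, J.~Hopcroft, and J.~Wyllie, ``The directed subgraph homeomorphism problem,'' \emph{Theoret. Comput. Sci.}, vol.~10, 1980.

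\bibitem{chen} J.~Chen, Y.~Liu, S.~Lu, B.~O'Sullivan, and I.~Razgon, ``A fixed-parameter algorithm for the directed feedback vertex set problem,'' \emph{J. ACM}, vol.~55, 2008.

\bibitem{kw} S.~Kratsch and M.~Wahlstr\"om, ``Representative sets and irrelevant vertices: New tools for kernelization,'' \emph{J. ACM}, vol.~67, 2020.

\bibitem{pw} M.~Pilipczuk and M.~Wahlstr\"om, ``Directed multicut is W[1]-hard, even for four terminal pairs,'' \emph{ACM Trans. Comput. Theory}, vol.~10, 2018.

\bibitem{clarkson} K.~L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol.~42, 1995.

\bibitem{chor} B.~Chor and O.~Goldreich, ``On the power of two-point based sampling,'' \emph{J. Complexity}, vol.~5, 1989.

\end{thebibliography}

\end{document}
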